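# Covert Communications on Poisson Packet Channels with Little or No Secret Key: A Two-Thirds Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jack sends packets to Steve as a Poisson process of rate $\lambda$ for $T$ seconds. Alice, who can only delay these packets, wants to convey a uniformly distributed message to Bob through their timings. Bob sees the timings after an $M/M/1$ queue with service rate $\mu>\lambda$, whereas the warden Willie sees them exactly and knows the code. With a secret codebook, order $\lambda T$ covert bits are known to be achievable. We ask what remains when the shared secret has only $k\le\lambda T$ bits. We treat two scenarios, with fixed covertness and error tolerances whose sum is below one. In the first, no packets are lost, and we prove that the largest number of covert bits is $\Theta\big((\lambda T)^{2/3}(1+k)^{1/3}\big)$. In particular, with no key at all, Alice can send order $(\lambda T)^{2/3}$ bits and no more. In the second, packets are lost independently with a probability $p$ below a small constant. The same order then holds if and only if $p=\mathcal O\big(((1+k)/\lambda T)^{2/3}\big)$. Above this threshold, the number of covert bits is $(1+k)/p$ up to a logarithmic factor.

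## I. Introduction

Covert communication hides the fact that a message is being sent. Many covert schemes rely on a long secret agreed in advance, which parties who cannot be seen communicating may be unable to arrange. For memoryless channels, the square root law [1] was therefore soon followed by work on the key it requires. There, no key is needed when the warden's channel is suitably worse than the receiver's [2], [3].

Soltani, Goeckel, Towsley and Houmansadr [4] studied covert communication on Poisson packet channels. They showed that Alice can covertly insert only order $\sqrt{\lambda T}$ packets, but can send order $\lambda T$ bits by re-timing Jack's packets. Their timing scheme first fills a buffer and then transmits with the code of Anantharam and Verdú [5], using a fresh secret codebook for each message. It was extended to renewal traffic in [6], and related timing stegocodes appear in [7].

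The closest work on key length is by Mukherjee and Ulukus [8]. They place Willie behind his own queue, of rate $\mu_W$, and show that any key rate above $\max\{0,\lambda\log(\mu_W/\mu)\}$ suffices. This rate diverges as Willie's view becomes exact, and they give no converse for the key. In [9], the need for a key is cited as a reason to prefer packet insertion to timing.

In this paper, we ask how many bits the timing channel of [4] carries when the code is public and the key has $k$ bits. For $k=0$ one might expect almost none. Alice's output must look like a typical Poisson stream, so she cannot confine it to a sparse set of well-separated codewords.

In the first scenario, the queue loses no packets. For a uniform message and fixed tolerances, we show (Theorem 1) that the optimal number of bits has order
$$(\lambda T)^{2/3}(1+k)^{1/3},\qquad 0\le k\le\lambda T .$$
Thus keyless timing exceeds the square root order of insertion, and the linear throughput of [4] requires a key of linear length.

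The reason is that a queue conserves packets. A smooth weighted packet count over a block of length $\tau$ passes through it with relative squared error of order $\tau^{-2}$. The $T/\tau$ blocks together incur squared error of order $T/\tau^3$. We construct a code that carries a constant number of bits per block and tolerates total squared error of order $1+k$. For the converse, we bound the number of messages by the number of large eigenvalues of an operator associated with the queue. That number is controlled by partitions of integers into squares, whose logarithm grows as a cube root [10].

In the second scenario, each packet is lost with a small probability $p$. We find the order of $p$ at which the law fails (Theorem 2). Without a key, the law survives order $(\lambda T)^{1/3}$ expected losses and no more.

Our problem is close to that of extracting common randomness [11], [12] from the input and output of the queue, with the key in the role of the communication. For binary strings with independent bit flips, $k$ bits of communication yield only $\mathcal O(1+k)$ common bits [13], [14].

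Several of our tools are borrowed. The buffering phase is that of [4]. The code combines random binning, as in [15], with the Poisson codebooks of [16], [17], and Fact 1 is a variant of the Poisson matching lemma of [17]. Lemma 1 follows the idea of maximal correlation [18] and of the easy direction of higher-order Cheeger inequalities [19]. A product over eigenvalues like (7) is used for permutation mixtures in [20].

Section II gives the model and metrics. Sections III and IV treat the two scenarios, and Section V concludes.

## II. System Model and Metrics

### A. System Model

Fix $0<\lambda<\mu$. Jack's packets reach Alice on $[0,T]$ as a Poisson process of rate $\lambda$. She starts with an empty buffer and may store packets and release them later, in order. She cannot create packets and has no feedback from the queue. Let $X$ be the point process of her releases in $[0,T]$.

The message $W$ is uniform on $M$ values. Alice and Bob share a key $\kappa$ that is uniform on $K=2^k$ values, where $k\ge0$ is an integer. The message, the key and Jack's stream are independent, and we write $U=(W,\kappa)$. Alice may use private randomness.

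In Scenario 1, the released packets join a first-in first-out queue with exponential service of rate $\mu$. In Scenario 2, each released packet is first deleted independently with probability $p$. The queue length $Q(0)$ is independent of everything else and has the equilibrium law for Jack's undisturbed traffic. Bob decodes from $\kappa$ and the departure times $Y$ in $[0,T]$ alone.

### B. Hypothesis Testing

Willie observes $X$ and knows the code, but not $W$ or $\kappa$. Under $H_0$, Alice forwards packets immediately, so $X$ has the Poisson law $\mathbb P_0$. Under $H_1$, she uses the code and $X$ has law $\mathbb P_1$. For Willie's best test, the false alarm and missed detection probabilities satisfy
$$\mathbb P_{FA}+\mathbb P_{MD}=1-\mathrm{TV}(\mathbb P_0,\mathbb P_1),$$
where TV is total variation distance.

### C. Covertness

A code is *$\epsilon$-covert* if $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\epsilon$. As in [2], [3], [8], the law $\mathbb P_1$ is averaged over the message. Secrecy of the message is not required. When $k=0$, Willie can decode too, but he cannot tell whether the result was sent on purpose.

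### D. Reliability

A code is *$\zeta$-reliable* if Bob errs with probability at most $\zeta$. We fix $\epsilon,\zeta>0$ with
$$\gamma:=1-\epsilon-\zeta>0 .$$
Let $B(T,k)$ and $B_p(T,k)$ be the largest $\log_2M$ among $\epsilon$-covert, $\zeta$-reliable codes in Scenarios 1 and 2, respectively. All unspecified constants depend only on $\lambda,\mu,\epsilon,\zeta$.

## III. Covert Timing Channel Without Packet Loss (Scenario 1)

We first prove two lemmas that limit what any code can do. We then state the main theorem, whose construction meets this limit.

The queue can be driven by an independent Poisson clock $S$ of rate $\mu$: at each tick, one packet leaves if any is present. Divide $[0,T]$ into $m$ *windows* of length $w=T/m$. The ticks and the window endpoints cut $[0,T]$ into *gaps*. Let $O$ consist of $S$ and the number of packets that enter the queue in each gap. Then $Y$ is a function of $O$ and $Q(0)$.

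With $X\sim\mathbb P_0$, define an operator on $L^2(\mathbb P_0)$ by
$$Gf=\mathbb E\big[\,\mathbb E[f(X)\mid O]\,\big|\,X\big].$$
It is self-adjoint, with $0\le G\le I$ and $\langle f,Gf\rangle=\|\mathbb E[f\mid O]\|^2$. Put
$$\delta=\tfrac12\gamma(1-\gamma),\qquad \Lambda=\ln(K/\gamma^4)=\Theta(1+k).$$

**Lemma 1.** *In either scenario, let $\mathcal A$ be an event with $\mathbb P_0(\mathcal A)\ge1-\delta$ whose indicator commutes with $G$. Let $d$ be the rank of the spectral projection $\Pi$ of $1_{\mathcal A}G$ for the interval $(e^{-\Lambda},1]$. Every $\epsilon$-covert, $\zeta$-reliable code has $M\le d/\delta^2$.*

**Proof.** Assume $d<\infty$. Let $h\le1$ be the density of the minimum of the measures $\mathbb P_0$ and $\mathbb P_1$ with respect to $\mathbb P_0$. Using the posterior under the code, set
$$f_u(x)=1_{\mathcal A}(x)\,h(x)\,\mathbb P(U=u\mid X=x).$$
Then $\sum_uf_u\le1$ and $\mathbb E_0f_u\le1/(MK)$.

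For a message–key pair $u$, let $g_u(O)$ be the conditional probability that Bob, holding that key, outputs that message. Since $0\le g_u\le1$ and $\sum_ug_u=K$, we have $\sum_u\|g_u\|^2\le K$.

The measure $1_{\mathcal A}h\,\mathbb P_0$ is at most $\mathbb P_1$ and has mass at least $1-\epsilon-\delta$. Reliability therefore gives
$$\gamma-\delta\le\sum_u\mathbb E_0[f_u(X)g_u(O)].$$
Write $f_u=\Pi f_u+(I-\Pi)f_u$. The second part is supported on $\mathcal A$, so its conditional expectation given $O$ has squared norm at most $e^{-\Lambda}\|f_u\|^2$. Also $\sum_u\|f_u\|^2\le1$. By Cauchy–Schwarz,
$$\gamma-\delta\le\Big(K\sum_u\|\Pi f_u\|^2\Big)^{1/2}+\big(Ke^{-\Lambda}\big)^{1/2}.$$
For an orthonormal basis $\psi_1,\dots,\psi_d$ of the range of $\Pi$,
$$\sum_u\|\Pi f_u\|^2=\sum_{i,u}\big(\mathbb E_0[f_u\psi_i]\big)^2\le\sum_{i,u}\mathbb E_0[f_u]\,\mathbb E_0[f_u\psi_i^2]\le\frac d{MK}.$$
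Hence $\sqrt{d/M}\ge\gamma-\delta-\gamma^2=\delta$. ∎

To count eigenvalues, consider one window. Given that it holds $n$ packets, their times are independent and uniform, and functions of the configuration are symmetric functions of $n$ variables. Let $P_S$ average a function of one variable over each gap. On symmetric functions, conditioning on the gap counts is the projection $P_S^{\otimes n}$. Let $G_n$ be the restriction of $\mathbb E_S[P_S^{\otimes n}]$ to symmetric functions. The windows have independent clocks, so in Scenario 1
$$G=\bigoplus_{n_1,\dots,n_m\ge0}G_{n_1}\otimes\cdots\otimes G_{n_m},\tag{1}$$
where $n_i$ is the packet count in window $i$.

**Lemma 2.** *Let $r=\lceil\mu w\rceil$. For every $n\ge0$ and every real $t\ge1$,*
$$\operatorname{Tr}G_n^t\le\sum_{\alpha_0+\dots+\alpha_{r-1}=n}\exp\Big(-\frac t{9r^2}\sum_jj^2\alpha_j\Big)+2^ne^{\mu w-(t-1)/11},\tag{2}$$
*where the $\alpha_j$ are nonnegative integers.*

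**Proof.** The case $n=0$ is trivial, so let $n\ge1$.

*(Comparison with a fixed partition)* Partition the window into cells of length at most $1/\mu$, and let $A$ be conditional expectation given the cell counts. We claim that
$$I-G_n\ge e^{-1}(I-A).\tag{3}$$
Given the counts, the contents of the cells are independent. Revealing the contents in order writes $f-Af=\sum_iD_i$ as a sum of orthogonal martingale differences. By independence, $D_i$ has mean zero given the counts and the contents of all other cells.

If cell $i$ contains no tick, then $P_S^{\otimes n}f$ depends on that cell only through its count. In that case $\langle f-P_S^{\otimes n}f,D_i\rangle=\|D_i\|^2$. Bessel's inequality gives
$$\|f-P_S^{\otimes n}f\|^2\ge\sum_{i:\text{ no tick in cell }i}\|D_i\|^2 .$$
Each cell has no tick with probability at least $e^{-1}$. Averaging over $S$ proves (3).

*(Two staggered partitions)* Let partition 0 have $r$ equal cells, and let partition 1 cut the window at the midpoints of those cells. Denote their one-variable averaging operators by $E_0,E_1$, and put $A_i=E_i^{\otimes n}$ on symmetric functions. Averaging (3) over the two partitions,
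$$G_n\le I-\frac{2I-A_0-A_1}{2e}.$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $C=A_1:\operatorname{ran}A_0\to\operatorname{ran}A_1$, padded with zeros. The nonzero eigenvalues of $A_0+A_1$ are those of
$$\begin{pmatrix}I&C^*\\C&I\end{pmatrix}\quad\text{on }\operatorname{ran}A_0\oplus\operatorname{ran}A_1 .$$
So the $i$th largest is at most $1+\sigma_i$.

On symmetric functions, $P_S^{\otimes n}$ has rank $\binom{n+|S|}{n}\le2^{n+|S|}$, where $|S|$ counts the ticks in the window. Thus $G_n$ has finite trace:
$$\operatorname{Tr}G_n\le2^ne^{\mu w}.\tag{4}$$
By the min–max principle, its eigenvalues $\theta_1\ge\theta_2\ge\cdots$ satisfy
$$\theta_i\le1-\frac{1-\sigma_i}{2e}.\tag{5}$$

*(The singular values)* On step functions $(v_1,\dots,v_r)$, the operator $E_0E_1E_0$ acts as
$$v_i\mapsto\tfrac14(v_{i-1}+2v_i+v_{i+1}),\qquad v_0=v_1,\quad v_{r+1}=v_r .$$
Its eigenvectors are $v_i=\cos(\pi j(i-\frac12)/r)$, with eigenvalues $\cos^2(\pi j/2r)$, for $0\le j<r$. The operator $C^*C$ is its $n$th symmetric tensor power. The nonzero $\sigma_i$ are therefore indexed by the vectors $\alpha$ in (2), with
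$$\sigma_\alpha=\prod_j\cos^{\alpha_j}\Big(\frac{\pi j}{2r}\Big)\le\exp\Big(-\frac{\pi^2}{8r^2}\sum_jj^2\alpha_j\Big).$$
Here we used $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$.

If $\sigma_i\ge\frac12$, then $1-\sigma_i\ge\frac12\ln(1/\sigma_i)$, and (5) gives $\theta_i^t\le\sigma_i^{t/(4e)}$. Since $32e/\pi^2<9$, these eigenvalues contribute at most the first term of (2).

If $\sigma_i<\frac12$, then $\theta_i\le1-1/(4e)\le e^{-1/11}$, so $\theta_i^t\le e^{-(t-1)/11}\theta_i$. By (4), these contribute at most the second term. ∎

**Theorem 1.** *Consider Scenario 1, with $0<\lambda<\mu$, $\epsilon,\zeta>0$ and $\epsilon+\zeta<1$ fixed. Let*
$$R=(\lambda T)^{2/3}\big(1+\min\{k,\lambda T\}\big)^{1/3}.$$
*There are constants $c,C,T_0>0$ such that, for all $T\ge T_0$ and all $k\ge0$,*
$$cR\le B(T,k)\le CR .$$
*Moreover, if $k=o(T)$, every $\epsilon$-covert, $\zeta$-reliable code satisfies*
$$\ln M\le(8+o(1))\,(\mu T)^{2/3}\big(k\ln2+4\ln(1/\gamma)\big)^{1/3}.$$

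**Proof.** *(Achievability)*

**Construction.** Put $a=\min\{\epsilon,\zeta\}/8$, $T_2=a^3T/32$, $T_1=T-T_2$ and $\beta=a/\sqrt{\lambda T}$.

During $[0,T_1]$, Alice buffers packets as in [4]: a packet arriving at time $s\le(1-\beta)T_1$ is released at time $s/(1-\beta)$. During $(T_1,T]$, she releases one stored packet at each point of a codeword. She skips a point if her buffer is empty, an event we call *underflow*.

Divide $(T_1,T]$ into $J$ blocks of length $\tau=T_2/J$, where $J\le\lambda T_2$ is chosen below. Let $\varphi(s)=\sqrt2\sin(2\pi(s-T_1)/\tau)$. For a point configuration $x$, define $\xi(x)\in\mathbb R^J$ by
$$\xi_j(x)=\frac1{\sqrt{\lambda\tau}}\sum_{s\in x,\ s\text{ in block }j}\varphi(s).$$

The public codebook is a Poisson process $\{(V_i,Z_i)\}$ of unit intensity on $\mathbb R^J\times(0,\infty)$. Each point carries an independent uniform *label* among the $MK$ message–key pairs. Let $q_y$ be the $\mathcal N(y,I)$ density. The *score* of point $i$ at $y\in\mathbb R^J$ is $Z_i/q_y(V_i)$, and $i(y)$ denotes the point of least score.

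To send $u$, Alice draws her codeword from the rate-$\lambda$ Poisson law on $(T_1,T]$, conditioned on the event that $i(\xi(x))$ has label $u$. If that event has probability zero, she uses any codeword. Bob considers the points whose label contains his key, finds the one with least score at $\xi(Y)$, and outputs its message.

**Analysis.** We use two facts, proved in the Appendix.

**Fact 1.** *Fix $y,y'\in\mathbb R^J$ and let $\Delta=\|y-y'\|$. Over the random codebook, $i(y)$ is almost surely well defined, and:*

*(a) $\mathbb P(i(y)=i(y'))\le e^{-\Delta^2/8}$.*

*(b) The probability that another point with the same key as $i(y)$ has a score at $y'$ no larger than that of $i(y)$ is at most $(e^{\Delta^2}-1+\Delta)/K$.*

**Fact 2.** *There is a constant $C_Q$ such that a stationary $M/M/1$ queue with service rate $\mu$ and arrival rate at most $\lambda$ satisfies $\operatorname{Var}\int\psi(s)Q(s)\,ds\le C_Q\int\psi^2$ for every bounded, compactly supported $\psi$.*

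We compare the scheme with a *reference experiment*. In it, a rate-$\lambda$ Poisson process $X^\circ$ on $[0,T]$ enters the queue and produces $Y^\circ$. The pair $U^\circ$ is the label of $i(\xi(X^\circ))$, and Bob is given its key. Jack's arrivals after $(1-\beta)T_1$ form an independent Poisson process. For a fixed codebook, let $\epsilon_U$ be the total variation distance of $U^\circ$ from uniform, and let $P_e^\circ$ be Bob's error probability in this experiment.

*(Covertness)* In the first phase, Alice's output is Poisson of rate $(1-\beta)\lambda$. Its relative entropy from the rate-$\lambda$ process is
$$\lambda T_1\big[(1-\beta)\ln(1-\beta)+\beta\big]\le\lambda T\beta^2=a^2 .$$
This output is independent of the codeword and of Jack's arrivals after $(1-\beta)T_1$. Given the label, the codeword has the same law in both experiments. By Pinsker's inequality, the joint laws of the planned stream, the label and those arrivals differ by at most $a+\epsilon_U$ in total variation.

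We next bound the probability of underflow in the reference experiment. The backlog at $T_1$ is Poisson with mean $\lambda\beta T_1\ge a\sqrt{\lambda T}/2$. For large $T$, it is below $a\sqrt{\lambda T}/4$ with probability at most $a$. In the second phase, planned releases minus arrivals form a martingale with final variance $2\lambda T_2$. By Kolmogorov's inequality, it reaches $a\sqrt{\lambda T}/4$ with probability at most $32T_2/(a^2T)=a$.

We can therefore couple the experiments so that $(X,U)=(X^\circ,U^\circ)$ except with probability $3a+\epsilon_U$. Consequently,
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le3a+\epsilon_U,\qquad\mathbb P(\text{error})\le3a+\epsilon_U+P_e^\circ .\tag{6}$$

To bound $\epsilon_U$, condition on the unlabelled codebook and let $\pi_i=\mathbb P(i(\xi(X^\circ))=i)$. Over the labels, the probability of each value of $U^\circ$ has mean $1/(MK)$ and variance at most $\sum_i\pi_i^2/(MK)$. Hence
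$$\mathbb E\epsilon_U\le\tfrac12\Big(MK\,\mathbb E\sum_i\pi_i^2\Big)^{1/2}.$$
By Fact 1(a), $\mathbb E\sum_i\pi_i^2\le\mathbb Ee^{-\|\xi-\xi'\|^2/8}$, where $\xi,\xi'$ are independent copies of $\xi(X^\circ)$.

The coordinates of $\xi$ are i.i.d., with mean 0, variance 1 and fourth cumulant $3/(2\lambda\tau)\le3/2$. So $\xi_1-\xi_1'$ has second moment 2 and fourth moment at most 15. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$\mathbb Ee^{-(\xi_1-\xi_1')^2/8}\le1-\tfrac14+\tfrac{15}{128}<e^{-1/8}.$$
Thus $\mathbb E\epsilon_U\le a$ if we take
$$M=\big\lfloor a^2e^{J/8}/K\big\rfloor .$$

*(Reliability)* In the reference experiment the queue is stationary, and $dQ=dX^\circ-dY^\circ$. Since $\varphi$ vanishes at the ends of each block, integration by parts gives
$$\xi_j(X^\circ)-\xi_j(Y^\circ)=-\frac1{\sqrt{\lambda\tau}}\int_{\text{block }j}\varphi'(s)Q(s)\,ds .$$
This has mean zero, and $\int_{\text{block }j}\varphi'^2=4\pi^2/\tau$. With $\Delta=\|\xi(X^\circ)-\xi(Y^\circ)\|$, Fact 2 yields
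$$\mathbb E\Delta^2\le\frac{4\pi^2C_QJ}{\lambda\tau^2}=\frac{4\pi^2C_QJ^3}{\lambda T_2^2}.$$

Take $J=\lfloor c_1R\rfloor$. For a small enough constant $c_1$, we have both $J\le\lambda T_2$ and $\mathbb E\Delta^2\le a^3(1+k)$. By Markov's inequality, $\Delta^2\le a^2(1+k)$ except with probability $a$. On that event $\Delta\le aK$, and convexity of the exponential gives
$$e^{\Delta^2}-1\le2a^2e^{(1+k)/2}\le4a^2K\le2aK .$$
The codebook is independent of $(X^\circ,Y^\circ)$, so Fact 1(b) gives $\mathbb EP_e^\circ\le a+3a$. Some codebook therefore has $\epsilon_U+P_e^\circ\le5a$. By (6), it is $\epsilon$-covert and $\zeta$-reliable.

*(Number of Covert Bits)* There is a constant $c_2\in(0,1)$ such that $1+k\le c_2\lambda T$ implies $1+k\le c_1R/32$. In that range, $\ln M\ge c_1R/16$ for large $T$. If the key is longer, Alice and Bob use only $\lfloor c_2\lambda T\rfloor-1$ of its bits, which changes $R$ by a bounded factor.

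*(Converse)*

We first show that $B(T,k)=\mathcal O(T)$ for every $k$. Take $m=1$. By covertness, $X$ and $S$ both have at most $2\mu T$ points, except with probability $\epsilon+o(1)$. On that event, given $S$, the gap counts take at most $2^{4\mu T+1}$ values. Since $W$ is independent of $(S,\kappa,Q(0))$,
$$1-\zeta\le\epsilon+o(1)+2^{4\mu T+1}/M ,$$
as required.

Put $\ell=(\mu T/\Lambda)^{1/3}$. The linear bound proves $B\le CR$ when $k>\lambda T$ or $\ell<500$, because $R=\Theta(T)$ in both cases. Otherwise, choose
$$t=\ell^2,\qquad m=\big\lceil\mu T/\ell^{3/2}\big\rceil .$$
Then $\mu w\le\ell^{3/2}$. Since $\mu T/\ell^{3/2}=\sqrt{\mu T\Lambda}\to\infty$, we also have $m\le2\mu T/\ell^{3/2}$ for large $T$.

Let $\nu$ be the Poisson distribution with mean $\lambda w$. Its entropy is at most $1+\ln(1+\lambda w)\le2\ln\ell$. Let $\mathcal A$ be the event that the window counts satisfy
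$$\prod_i\nu(n_i)\ge\ell^{-2m/\delta}.$$
Markov's inequality, applied to $-\sum_i\ln\nu(n_i)$, gives $\mathbb P_0(\mathcal A)\ge1-\delta$. By (1), $1_{\mathcal A}$ commutes with $G$, and
$$d\le e^{t\Lambda}\operatorname{Tr}(1_{\mathcal A}G^t)\le e^{t\Lambda}\,\ell^{2m/\delta}\Big(\sum_n\nu(n)\operatorname{Tr}G_n^t\Big)^m .$$

Set $b=t/(9r^2)$. In (2), $\alpha_0$ is determined by the other $\alpha_j$. So the first term of (2) is at most the generating function of partitions into squares:
$$\prod_{j\ge1}\frac1{1-e^{-bj^2}}=\exp\Big(\sum_{l\ge1}\frac1l\sum_{j\ge1}e^{-lbj^2}\Big)\le\exp\Big(\frac{\sqrt\pi}{2\sqrt b}\sum_{l\ge1}l^{-3/2}\Big)\le e^{7r/\ell}.\tag{7}$$
The $\nu$-average of the second term is $e^{(\lambda+\mu)w-(t-1)/11}$. This is at most 1, because $22\ell^{3/2}\le\ell^2-1$ for $\ell\ge500$. Hence
$$\sum_n\nu(n)\operatorname{Tr}G_n^t\le2e^{7r/\ell}.$$

Finally, $t\Lambda=\mu T/\ell$ and $mr\le\mu T+m$. Lemma 1 gives
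$$\ln M\le\frac{8\mu T}\ell+m\Big(1+\frac{2\ln\ell}\delta\Big)+2\ln\frac1\delta=\Big(8+\mathcal O\Big(\frac{\ln\ell}{\sqrt\ell}\Big)\Big)(\mu T)^{2/3}\Lambda^{1/3}.$$
This proves $B\le CR$. If $k=o(T)$, then $\ell\to\infty$, which gives the last assertion. ∎

The converse never uses the restriction that Alice only delays packets. She could not improve the order even if she generated the whole stream herself.

## IV. Covert Timing Channel With Packet Loss (Scenario 2)

The construction above relies on the conservation of packets. We now determine how much loss any scheme can tolerate.

**Theorem 2.** *Consider Scenario 2, with $0<\lambda<\mu$, $\epsilon,\zeta>0$ and $\epsilon+\zeta<1$ fixed. Let $R$ be as in Theorem 1 and let $L=(1+k)/p$. There are constants $p_0,c,C,T_0>0$ such that, for $T\ge T_0$, $0\le k\le\lambda T$ and $0<p\le p_0$,*
$$c\min\{R,L\}\le B_p(T,k)\le C\min\big\{R,\ L\ln(2+R/L)\big\}.$$
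*In this range, $B_p(T,k)=\Theta(R)$ if and only if $p=\mathcal O\big(((1+k)/\lambda T)^{2/3}\big)$.*

**Proof.** *(Achievability)*

**Construction.** Use the scheme of Theorem 1 with $J=\lfloor c_1\min\{R,L\}\rfloor$, shortening the key as before if necessary. Shortening changes $R$ and $L$ by bounded factors.

**Analysis.** Only the estimate of $\Delta$ changes. In the reference experiment, the deleted packets form a Poisson process of rate $p\lambda$ that is independent of the queue. They add an independent term of mean zero and variance $p$ to each $\xi_j(X^\circ)-\xi_j(Y^\circ)$. Hence, for small $c_1$,
$$\mathbb E\Delta^2\le pJ+\frac{4\pi^2C_QJ^3}{\lambda T_2^2}\le a^3(1+k).$$
So $M=\lfloor a^2e^{J/8}/K\rfloor$ is again achievable. Since $(1+k)/L=p\le p_0$, we obtain $\ln M\ge c_1\min\{R,L\}/16$ when $p_0$ is small and $T$ is large.

*(Converse)*

The departures can be simulated from $S$ and the gap counts *before* deletion. The converse of Theorem 1 therefore applies unchanged and gives $B_p\le CR$.

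For the other bound, let $O$ contain the gap counts after deletion. The following fact is proved in the Appendix.

**Fact 3.** *In Scenario 2, $G$ is unitarily equivalent to*
$$\bigoplus_{n_1,\dots,n_m\ge0}(1-p)^{n_1+\dots+n_m}\,G_{n_1}\otimes\cdots\otimes G_{n_m}.$$

Take $t=144/p$ and $m=\lceil\mu T/\sqrt t\rceil$. Then $\mu w\le\sqrt t\le(t-1)/11$ and $r\le2\sqrt t$. Apply Lemma 2 for $n\ge1$, and use $\operatorname{Tr}G_0^t=1$. For $0<z\le\frac14$,
$$\sum_{n\ge0}z^n\operatorname{Tr}G_n^t\le\prod_{j\ge0}\frac1{1-ze^{-j^2/36}}+\sum_{n\ge1}(2z)^n\le e^{13z}+4z\le e^{17z}.$$
Here we used $-\ln(1-x)\le2x$ on $[0,\frac14]$ and $\sum_{j\ge0}e^{-j^2/36}\le1+3\sqrt\pi<6.5$.

By Fact 3, an eigenvalue above $e^{-\Lambda}$ requires $n_1+\dots+n_m\le N:=\Lambda/p$. With $\mathcal A$ the whole space,
$$d\le e^{t\Lambda}z^{-N}e^{17zm}.$$
Choosing $z=N/(4N+m)$ gives
$$\ln d\le N\big(161+\ln(4+m/N)\big).$$
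Now $N=\Theta(L)$ and $m/N=\mathcal O\big(1+(R/L)^{3/2}\big)$. Since $L\ge1$, Lemma 1 yields $B_p\le CL\ln(2+R/L)$.

For the last assertion, note that $L/R=p^{-1}((1+k)/\lambda T)^{2/3}$ and that $x\ln(2+1/x)\to0$ as $x\to0$. ∎

## V. Conclusion

For a uniform message and fixed tolerances, we determined the order of the covert throughput of the lossless Poisson timing channel at every key length. It rises from $(\lambda T)^{2/3}$ bits with no key to $\lambda T$ bits with a linear key, growing as the cube root of the key length in between. We also found the order of the packet loss probability at which this law fails. The leading constant in Theorem 1 and the logarithmic gap in Theorem 2 remain open. Our codes are obtained by random coding, and we make no claim about their computational cost.

## Appendix

**Proof of Fact 1.** Write $q=q_y$ and $q'=q_{y'}$. By the mapping theorem, the pairs $(V_i,Z_i/q(V_i))$ form a Poisson process of intensity $q(v)\,dv\,ds$. The least score $s_*$ is therefore exponential with mean 1. Its location $V_*$ has density $q$ and is independent of $s_*$. Given $(V_*,s_*)$, the other codebook points form a unit-intensity Poisson process on $\{(v,z):z>s_*q(v)\}$.

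(a) The pair $(V_{i(y)},V_{i(y')})$ is a coupling of $q$ and $q'$. Its components agree with probability at most
$$\int\min(q,q')\le\int\sqrt{qq'}=e^{-\Delta^2/8}.$$

(b) Let $\eta=q(V_*)/q'(V_*)$. A point $(v,z)$ has a score at $y'$ no larger than that of $i(y)$ exactly when $z\le s_*\eta\,q'(v)$. The conditional expected number of other such points with the same key is
$$\frac{s_*}K\int(\eta q'-q)_+\le\frac{s_*}K\big[(\eta-1)_++\mathrm{TV}(q,q')\big].$$
We have $\mathbb E\eta=\int q^2/q'=e^{\Delta^2}$ and
$$\mathbb E(1-\eta)_+=\int\frac q{q'}\,(q'-q)_+\le\mathrm{TV}(q,q').$$
So $\mathbb E(\eta-1)_+\le e^{\Delta^2}-1+\mathrm{TV}(q,q')$. Pinsker's inequality gives $\mathrm{TV}(q,q')\le\Delta/2$, and (b) follows. ∎

**Proof of Fact 2.** Let the arrival rate be $\lambda'\in(0,\lambda]$ and put $\rho=\lambda'/\mu$. The queue is reversible with stationary law $(1-\rho)\rho^n$. If $g(0)=0$, then $\|g(\cdot+1)\|=\rho^{-1/2}\|g\|$ in $L^2$ of this law. By the triangle inequality, the Dirichlet form satisfies
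$$\lambda'\|g(\cdot+1)-g\|^2\ge\big(\sqrt\mu-\sqrt{\lambda'}\big)^2\|g\|^2\ge\omega\operatorname{Var}g,\qquad\omega:=\big(\sqrt\mu-\sqrt\lambda\big)^2 .$$
Both outer expressions are unchanged when a constant is added to $g$, so the spectral gap is at least $\omega$. Since $\operatorname{Var}Q=\rho/(1-\rho)^2\le\lambda\mu/(\mu-\lambda)^2$,
$$|\operatorname{Cov}(Q(s),Q(s'))|\le\frac{\lambda\mu}{(\mu-\lambda)^2}\,e^{-\omega|s-s'|}.$$
Integrating against $|\psi(s)\psi(s')|\le\frac12(\psi(s)^2+\psi(s')^2)$ proves the claim, with $C_Q=2\lambda\mu/(\omega(\mu-\lambda)^2)$. ∎

**Proof of Fact 3.** For bounded measurable $v$ on $[0,T]$, put
$$F_v(X)=e^{-\lambda\int v}\prod_{s\in X}(1+v(s)).$$
Then $\mathbb E_0[F_vF_{v'}]=e^{\lambda\langle v,v'\rangle}$. By the Fock space representation of the Poisson process [21, Ch. 18], these functions span a dense subspace, and
$$F_v\mapsto\Big(\sqrt{\lambda^n/n!}\;v^{\otimes n}\Big)_{n\ge0}$$
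extends to a unitary map from $L^2(\mathbb P_0)$ onto $\bigoplus_nL^2_{\rm sym}([0,T]^n)$.

The surviving packets $X'$ and the deleted packets are independent Poisson processes. With $P_S$ now averaging over the gaps of all of $[0,T]$,
$$\mathbb E[F_v\mid O]=e^{-(1-p)\lambda\int v}\prod_{s\in X'}\big(1+P_Sv(s)\big).$$
Since $\int P_Sv=\int v$, it follows that
$$\langle F_v,GF_{v'}\rangle=\mathbb E_S\exp\big((1-p)\lambda\langle v,P_Sv'\rangle\big).$$
Expanding the exponential shows that $G$ acts on the $n$th summand as $(1-p)^n\,\mathbb E_S[P_S^{\otimes n}]$. Split that summand according to the number of variables in each window. Independence of the clocks in different windows gives the stated tensor products. ∎
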